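# Delay Spread Thresholds for Near-Optimal Multicarrier Resource Allocation with Any Number of Users

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper analyzes the allocation of $N$ subcarriers under individual power budgets or rate demands. Every channel has at most $L$ taps, and the rate on a subcarrier is a user-dependent concave function of the received power. A dual method that prices subcarriers is shown to reach a vanishing relative loss in polynomial time when $N/L^\kappa\to\infty$, uniformly in the number of users and in the tap values. With Shannon rates, $\kappa=1$ for sum rate maximization and $\kappa=3/2$ for sum power minimization. With general concave rates, $\kappa=2$ for both problems. For sum power minimization, the loss includes a vanishing fraction of each demand and a vanishing relative extension of the symbol length. All four conditions are sharp unless P = NP: for every constant $C$, some fixed accuracy is NP-hard to reach on instances with $N\ge CL^\kappa$.**

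***Index Terms*—Resource allocation, orthogonal frequency division multiple access (OFDMA), duality theory, delay spread, approximation algorithms, trigonometric polynomials.**

## I. Introduction

An OFDMA system gives each of $N$ subcarriers to at most one of $K$ users and chooses a transmit power for it. Two basic resource allocation problems (RAPs) arise. One is sum rate maximization with individual power budgets (SRMPI). The other is sum power minimization with individual rate demands (SPMPI) [1].

Both are commonly solved by pricing the $K$ individual constraints. Yu and Lui [2] justified this by a time-sharing argument for $N\to\infty$. Luo and Zhang [3] estimated the duality gap for a fixed set of users with Lipschitz continuous gains. General estimates of Shapley–Folkman type [4], [5] likewise require few constraints compared to $N$. Görtzen and Schmeink [6] showed that a relaxed optimum shares at most $K$ subcarriers. For the SRMPI they deduced a relative loss of at most $\rho K/(2N)$, where $\rho$ is a peak-to-average rate ratio that can be large. For the SPMPI their rounding gives no guarantee.

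The dependence on $K/N$ is inherent in this dual. Take $K=2N$ users with unit budgets and rate $\ln(1+p)$ on every subcarrier. The dual value is $N\ln3$ and the optimum is $N\ln2$, however large $N$ is.

Less is known about other methods when $K$ is unrestricted. Both problems are NP-hard [7], [8]. With Shannon rates, the submodularity of waterfilling [9] yields a constant-factor approximation of the SRMPI through [10]. The closest earlier result is due to Yuan *et al.* [8]. They solve the SPMPI in time $O(KN^{2G})$ if the subcarriers form a constant number $G$ of groups with identical gains.

The known hardness proofs choose the gains freely. In an OFDM system, however, the gains of a user come from an impulse response with $L$ taps, and $L$ is small compared to $N$ because the cyclic prefix has to cover it. This work determines how small $L$ must be for near-optimal allocation in polynomial time. The number of users plays no role, and no condition on $\rho$ or on the signal-to-noise ratio is needed. For the SRMPI with Shannon rates, the condition is $L/N\to0$, which is the condition for a vanishing prefix overhead. The other cases need $N\gg L^{3/2}$ or $N\gg L^2$. We are not aware of an earlier guarantee of vanishing loss for arbitrary $L$-tap channels that is uniform in $K$.

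The main difficulty is that an $L$-tap channel need not be nearly constant over a narrow band. It can take arbitrary values on $L$ adjacent subcarriers, and each user can do so in a different place. The key result, Prop. 5, shows that colliding transmissions can nevertheless be separated with almost no loss of gain, although some may have to move far.

Several tools are borrowed. These are the configuration linear program (LP) as in [11], the vertex arguments of [6] and [12], and the rounding of Beck and Fiala [13]. Counting zeros against a cosine follows M. Riesz's proof of Bernstein's inequality (see [14]). Replacing a maximum by a sum of powers is also a known device (see [15]).

Section II gives the model and states the two main theorems. Section III develops the dual method. Section IV proves its performance guarantees, and Section V proves the matching hardness results. Section VI concludes the paper.

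## II. Preliminaries

Frequencies are points of the circle $\mathbb T=\mathbb R/\mathbb Z$, and the subcarriers form the grid $\mathcal G_N=\{n/N\mid 0\le n<N\}$. User $k$ has the gain
$$g_k(\theta)=\Big|\sum_{l=0}^{L-1}h_{k,l}\,e^{-2\pi il\theta}\Big|^2,$$
with arbitrary complex taps that are not all zero. Thus $g_k$ is a nonnegative trigonometric polynomial of degree less than $L$.

A *transmission* $(k,\theta,p)$ has power $p\ge0$ and rate $r_k(g_k(\theta)p)$. The function $r_k\colon\mathbb R_+\to\mathbb R_+$ is continuous and concave with $r_k(0)=0$. It is therefore nondecreasing and satisfies
$$r_k(xs)\ge x\,r_k(s),\qquad 0\le x\le1.\tag{1}$$
*Shannon rates* are the case $r_k(s)=w_k\ln(1+s)$ with arbitrary weights $w_k>0$.

An *allocation* on $\mathcal G_N$ is a set of transmissions at distinct points of $\mathcal G_N$. The SRMPI maximizes the sum rate while user $k$ spends at most $p_k^{\max}$. The SPMPI minimizes the sum power while user $k$ receives at least $r_k^{\min}$. We assume feasibility and denote the optima by $r^*$ and $p^*$. An *$\varepsilon$-solution* is defined as follows:

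- For the SRMPI, it is an allocation on $\mathcal G_N$ that respects all budgets and has sum rate at least $(1-\varepsilon)r^*$.
- For the SPMPI, it is an allocation on a grid $\mathcal G_{N'}$ with $N\le N'\le(1+\varepsilon)N$. Every user receives at least $(1-\varepsilon)r_k^{\min}$, and the sum power is at most $(1+\varepsilon)p^*$.

The grid $\mathcal G_{N'}$ occupies the same spectrum with a slightly longer symbol. Per unit of time, this costs every user at most another factor $1+\varepsilon$ in rate. Section V-A shows that the extension cannot be omitted.

Polynomial time means polynomial in $K$, $N$, $1/\varepsilon$ and the input length. We assume that a rate, and the least power that attains a given rate, can be evaluated efficiently to any relative accuracy. The evaluation errors can be absorbed in $\varepsilon$ and are suppressed.

**TABLE I.** The threshold exponent $\kappa$.

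| Problem | Rates | $\kappa$ | Guarantee | Hardness |
|---|---|---|---|---|
| SRMPI | concave | 2 | IV-A | V-B |
| SPMPI | concave | 2 | IV-A | V-A |
| SRMPI | Shannon | 1 | IV-B | V-C |
| SPMPI | Shannon | 3/2 | IV-C | V-A |

**Theorem 1.** *There is an absolute constant $c$ such that, for each row of Table I and each $\varepsilon\in(0,1)$, an $\varepsilon$-solution can be computed in polynomial time whenever*
$$N\ge c\,\varepsilon^{-7}L^\kappa .$$
*The guarantee also holds with $r^*$ and $p^*$ replaced by the dual values of Section III-A.*

**Theorem 2.** *For each row of Table I and each $C>0$, there is an $\varepsilon>0$ such that computing an $\varepsilon$-solution is NP-hard on instances with $N\ge CL^\kappa$.*

The method has three steps:

1. **Duality –** subcarriers are priced, which yields a random choice of transmissions for each user.
2. **Rounding –** the choices are made deterministic while the load of each frequency band is controlled. Collisions are still allowed.
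3. **Relocation –** a bipartite matching moves the transmissions to distinct subcarriers.

### Notation

In Sections III and IV, $1/\varepsilon\ge10$ is an integer and
$$B=500L/\varepsilon^2,\qquad Q=N/B .$$
The circle is divided into $B$ half-open arcs of equal length, called *bands*. Each contains between $Q-1$ and $Q+1$ subcarriers. A *list* is a multiset of transmissions whose frequencies may coincide.

We write $T_q$ for the Chebyshev polynomial, which satisfies $T_q(y)\ge\frac12(y+\sqrt{y^2-1})^q$ for $y\ge1$. The normalized Fejér kernel is
$$\varphi_m(\theta)=\Big(\frac{\sin\pi m\theta}{m\sin\pi\theta}\Big)^2\le\min\{1,(2m\|\theta\|)^{-2}\},\tag{2}$$
where $\|\theta\|$ is the distance to $0$. It has degree $m-1$, and $\varphi_m(0)=1$.

## III. A Dual Method with Subcarrier Prices

### A. The Dual Problem

A *bundle* of user $k$ is a set of its transmissions on distinct subcarriers that satisfies its budget or demand. Given prices $\mu_n\ge0$, let $\mu(b)$ be the total price of the subcarriers in bundle $b$. Relaxing only the exclusive use of subcarriers gives
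$$r^{D}=\min_{\mu\ge0}\Big\{\sum_n\mu_n+\sum_k\max_{b}\,[\mathrm{rate}(b)-\mu(b)]\Big\},$$
$$p^{D}=\max_{\mu\ge0}\Big\{-\sum_n\mu_n+\sum_k\min_{b}\,[\mathrm{power}(b)+\mu(b)]\Big\},$$
where $b$ ranges over the bundles of user $k$. Weak duality gives $r^D\ge r^*$ and $p^D\le p^*$.

A *lottery* gives each user a probability distribution on finitely many bundles such that every subcarrier is used at most once in expectation. Only the best bundle on each set of subcarriers matters. By LP duality, $r^D$ and $p^D$ are therefore the best expected objectives of lotteries.

**Proposition 1.** *The following can be computed in polynomial time:*

1. *for the SRMPI, a lottery with expected sum rate at least $(1-\varepsilon)r^D$;*
2. *for the SPMPI with demands $(1-\varepsilon)r_k^{\min}$, a lottery with expected sum power at most $p^D$ whose bundles have rate at most $r_k^{\min}$.*

*Proof:* Let $U=N/\varepsilon$ and start from an optimal lottery. For the SRMPI, replace each power $p$ by the least multiple of $p_k^{\max}/U$ that is at least $(1-\varepsilon)p$. The budgets still hold, and by (1) each rate keeps a fraction $1-\varepsilon$. For the SPMPI, lower the powers until each bundle has rate exactly $r_k^{\min}$. Then lower the rate of each transmission to a multiple of $r_k^{\min}/U$. This loses at most $\varepsilon r_k^{\min}$ per bundle.

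The discretized bundles of a user are paths in an acyclic graph with nodes $(n,j)$. Here $j\le U$ counts the units of power or rate on the first $n$ subcarriers. The objective and the subcarrier usage are additive along arcs. The best discretized lottery is thus given by an LP of polynomial size with one unit flow per user. Path decomposition yields the bundles. ■

### B. Rounding over Bands

The first rounding applies the counting argument of [6] with bands as the coupling constraints.

**Proposition 2.** *Consider a lottery for a set of users, and let $a_j$ be its expected number of transmissions in band $j$. In polynomial time one can find a list such that*

1. *each user satisfies its budget or demand, and the objective is at least as good as that of the lottery;*
2. *apart from at most $B$ exceptional transmissions, which belong to distinct users, band $j$ contains at most $a_j+1$ transmissions.*

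*Proof:* Reoptimize the bundle probabilities subject to one equation per user and the $B$ bounds $a_j$. At an optimal vertex, the number of positive variables exceeds the number of users by at most $B$. Hence all but at most $B$ users have a single bundle. Fix those bundles.

Give each transmission in each bundle of the remaining users its own variable $x\in[0,1]$, which multiplies its power, rate and band load. Impose the residual band bounds and these users' budgets or demands. The bundle probabilities form a feasible point of this LP. Move to an optimal vertex.

The columns of the fractional variables are linearly independent, so they contain a nonsingular square submatrix. A nonzero term of its determinant matches these variables to distinct constraints in which they occur. Call a transmission exceptional if its variable is matched to a user constraint. Each band then has at most one other fractional variable.

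Finally, replace every $(k,\theta,p)$ with $x>0$ by $(k,\theta,xp)$, and discard the rest. This keeps the power counted by the LP. By (1), it does not lower the rate. ■

The second rounding is the Beck–Fiala argument [13]. We include the proof of the form we need.

**Proposition 3.** *Suppose that each of several agents has a probability distribution on finitely many options. Each option has a real cost and a nonnegative load vector with coordinate sum at most $m$. In polynomial time one can choose one option per agent such that the total cost is at most its expectation, and each coordinate of the total load exceeds its expectation by at most $2m$.*

*Proof:* Suppose that $f>0$ probabilities are fractional. They belong to at most $f/2$ agents. Call a coordinate active if the loads of the fractional options on it sum to more than $2m$. Fewer than $f/2$ coordinates are active.

Hence some nonzero change of the fractional probabilities preserves each agent's total and each active load. Choose its sign so that the cost does not increase, and move until another probability reaches $0$ or $1$. Repeat. A coordinate is unchanged while active and changes by at most $2m$ afterwards. ■

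### C. Relocation to Distinct Subcarriers

A trigonometric polynomial of degree $d$ has at most $d$ peaks on the circle. We need a local version, which bounds the number of high peaks in terms of the length they occupy.

**Proposition 4.** *Let $G$ be a nonnegative trigonometric polynomial of degree at most $d\ge1$, and let $G\le1$ on a finite nonempty set $F\subset\mathbb T$. Call the components of $\mathbb T\setminus F$ gaps. A gap is long if its length is at least $1/(4d)$. It is marked if it is long or contains a point with $G\ge16$. If there are $t$ marked gaps, of total length $S$, then*
$$t\le6dS .$$

*Proof:* For $j=0,\dots,2d-1$, let $I_j$ be the closed arc of length $3/(4d)$ centered at $j/(2d)$. Define
$$c_j(\theta)=16\cos^2\big(\pi d\,(\theta-j/(2d))\big)-1 .$$
This function has degree $d$ and depends only on the parity of $j$. It is at most $15$, and it exceeds $1$ on $I_j$ because $16\cos^2(3\pi/8)>2$. It equals $-1$ at both ends of the period of length $1/d$ centered at $j/(2d)$. Thus $G-c_j$ is positive at those ends, negative on $F\cap I_j$, and positive wherever $G\ge16$.

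Let $e$ be the number of arcs $I_j$ that miss $F$. Let $t_j$ be the number of marked gaps whose closure lies in $I_j$, which is zero for those $e$ arcs. If $I_j$ meets $F$, then $G-c_j$ has at least $2t_j+2$ zeros inside its period. Periods of equal parity have disjoint interiors, and each of $G-c_0$ and $G-c_1$ has at most $2d$ zeros. Hence
$$2\sum_jt_j+2(2d-e)\le4d,$$
that is, $\sum_jt_j\le e$. Every closed arc shorter than $1/(4d)$ lies in some $I_j$. So at most $e$ marked gaps are not long.

An arc $I_j$ that misses $F$ lies in a long gap. A gap containing $i\ge1$ such arcs has length at least $3/(4d)+(i-1)/(2d)\ge i/(2d)$. Therefore $e\le2dS$. There are at most $4dS$ long gaps, and the claim follows. ■

A transmission $(k,\theta,p)$ *accepts* a frequency $\xi$ if $(1+\varepsilon)g_k(\xi)\ge g_k(\theta)$. The next result is a Hall condition for this relation.

**Proposition 5.** *Suppose that every band contains at most $A$ transmissions of a list and at least $A'$ points of a finite set $\Xi\subset\mathbb T$. Then, for every sublist $X$, the number of points of $\Xi$ accepted by some member of $X$ is at least*
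$$(1-\varepsilon)\,\frac{A'}{A}\,|X| .$$

*Proof:* Let $X$ be nonempty, and let $F$ consist of the points of $\Xi$ that no member of $X$ accepts. If $F$ is empty, the claim follows from $|\Xi|\ge A'B$ and $|X|\le AB$. Otherwise every member of $X$ has positive gain at its own frequency.

From each band $j$ that meets $X$, choose one member $(k_j,\theta_j,p_j)$ and put
$$y_j(\theta)=(1+\varepsilon)\,g_{k_j}(\theta)/g_{k_j}(\theta_j).$$
Then $y_j(\theta_j)=1+\varepsilon$, and $0\le y_j<1$ on $F$.

We combine these functions into one polynomial. Let $q=12/\varepsilon$, $b=B/L$ and $\Psi(y)=T_q(\sqrt y)^2$. The function $\Psi$ is a polynomial of degree $q$. It is nonnegative for $y\ge0$ and at most $1$ on $[0,1]$. Moreover,
$$\Psi(1+\varepsilon)\ge\tfrac14(1+\sqrt\varepsilon)^{2q}\ge\tfrac14e^{12/\sqrt\varepsilon}\ge48b,$$
where the last step uses $\ln(192b)\le12+4\ln(1/\sqrt\varepsilon)\le12/\sqrt\varepsilon$. Since there is at most one $\theta_j$ per band, (2) gives
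$$\sum_j\varphi_L(\theta-\theta_j)\le3+2\sum_{i\ge1}\min\Big\{1,\frac{b^2}{4i^2}\Big\}\le3+2b\le3b .$$
Define
$$G(\theta)=\frac1{3b}\sum_j\varphi_L(\theta-\theta_j)\,\Psi(y_j(\theta)).$$
This is a nonnegative trigonometric polynomial of degree at most $d=13L/\varepsilon$. It satisfies $G\le1$ on $F$ and $G(\theta_j)\ge16$ for all chosen $j$.

Apply Prop. 4. Every $\theta_j$ lies in a marked gap, and a gap of length $s$ meets at most $Bs+2$ bands. Thus
$$|X|\le A(BS+2t)\le AS(B+12d).$$
A gap of length $s$ also contains at least $Bs-2$ whole bands, and all points of $\Xi$ in a gap are accepted. So at least $A'S(B-12d)$ points are accepted. Finally, $(B-12d)/(B+12d)\ge1-24d/B\ge1-\varepsilon$. ■

Let $N'$ be the least multiple of $1/\varepsilon$ with $N'\ge(1+6\varepsilon)N$. We call the points of $\mathcal G_{\varepsilon N'}\subset\mathcal G_{N'}$ *reserved*. If $Q\ge1$, then $N'\le(1+7\varepsilon)N$.

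**Corollary 1.** *Let $Q\ge8/\varepsilon$, and let a list have at most $(1+\varepsilon)Q$ transmissions per band. Each of the following can be done in polynomial time:*

1. *Move a sublist to distinct points of $\mathcal G_N$ at unchanged powers, keeping a fraction $1-4\varepsilon$ of the sum rate of the list.*
2. *Move the whole list to distinct unreserved points of $\mathcal G_{N'}$, multiplying the powers by $1+\varepsilon$ and lowering no rate.*

*Proof:* For 1), take $A'=(1-\varepsilon)Q$. By Prop. 5 and the max-flow min-cut theorem, the acceptance graph has a fractional matching that covers every transmission to the extent $\beta=(1-\varepsilon)^2/(1+\varepsilon)$. The bipartite matching polytope is integral, so a maximum weight matching carries a fraction $\beta$ of the rate. By (1), the move loses at most another factor $1+\varepsilon$.

For 2), every band has at least $(1-\varepsilon)(1+6\varepsilon)Q-2\ge(1+4\varepsilon)Q$ unreserved points. Prop. 5 gives Hall's condition, so all transmissions can be matched. ■

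## IV. Performance above the Thresholds

Each of Props. 6, 8 and 9 yields an $11\varepsilon$-solution relative to the dual value. Since $N=500LQ/\varepsilon^2$, Theorem 1 follows by rescaling $\varepsilon$. Every proof starts from the lottery of Prop. 1, whose expected load is at most $Q+1$ per band.

### A. Concave Rate Functions

**Proposition 6.** *Let $Q\ge2B/\varepsilon$. For the SRMPI, a feasible allocation with sum rate at least $(1-5\varepsilon)r^D$ can be computed in polynomial time. For the SPMPI, the same holds for an allocation on $\mathcal G_{N'}$ with rates at least $(1-\varepsilon)r_k^{\min}$ and sum power at most $(1+\varepsilon)p^D$.*

*Proof:* Apply Prop. 2. Even if all exceptional transmissions lie in one band, each band has at most $Q+2+B\le(1+\varepsilon)Q$ transmissions. Now apply Cor. 1. ■

Two variants allow a direct comparison with [6]. First, starting from an exact optimal lottery shows that an allocation on $\mathcal G_{N'}$ exists which meets all demands in full with power at most $(1+\varepsilon)p^D$. Second, for the SRMPI one may discard the exceptional transmissions. This needs only $Q\ge8/\varepsilon$ and gives a sum rate of at least
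$$(1-5\varepsilon)\,r^D-500\,\varepsilon^{-2}L\max_{k,\ \theta\in\mathcal G_N}r_k\big(g_k(\theta)p_k^{\max}\big).$$
The number of taps here takes the place of the number of users in [6].

### B. Sum Rate Maximization with Shannon Rates

With Shannon rates, a small total rate needs only few subcarriers.

**Proposition 7.** *Let a bundle have Shannon rate $w_kV$. Its power can be redistributed to at most $V/\varepsilon+1$ of its subcarriers so that the rate is at least $(1-\varepsilon)w_kV$.*

*Proof:* Assume $w_k=1$. Keep all transmissions with rate at least $\varepsilon$. Collect the others into groups of total rate in $[\varepsilon,2\varepsilon)$, with at most one smaller group left over. Put the whole power of each group on its subcarrier of largest gain.

If the group had rate $x$, the received power is now at least $x$, because $s\ge\ln(1+s)$. The new rate is at least $\ln(1+x)\ge(1-\varepsilon)x$. ■

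**Proposition 8.** *For the SRMPI with Shannon rates and $Q\ge10\varepsilon^{-5}$, a feasible allocation with sum rate at least $(1-11\varepsilon)r^D$ can be computed in polynomial time.*

*Proof:* Let $m=2\varepsilon^{-4}$. Call user $k$ light if its expected rate is at most $w_k\varepsilon^{-2}$, and heavy otherwise. We apply Prop. 3 with negative rate as the cost. There is one load coordinate per band, which counts transmissions, and one per heavy user.

A light user is one agent. Apply Prop. 7 to its bundles, after which their expected size is at most $\varepsilon^{-3}+1\le\varepsilon m$. Split each bundle of size $s$ and probability $y$ into $\lceil s/m\rceil$ bundles of size at most $m$, each with probability $y/(1+\varepsilon)$. These probabilities sum to at most $1$, and the remainder goes to the empty bundle. Expected loads do not increase, and a fraction $1-2\varepsilon$ of the expected rate is kept.

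For a heavy user, cap every power at $\varepsilon p_k^{\max}$. A capped transmission of power $p$ loses at most
$$w_k\ln\frac{p}{\varepsilon p_k^{\max}}\le\frac{w_k\,p}{\varepsilon p_k^{\max}} .$$
Each bundle therefore loses at most $w_k/\varepsilon$, which is at most an $\varepsilon$-fraction of the user's expected rate. Make each transmission a separate agent that is present with the probability of its bundle. If its power is now $p$, it puts load $1$ on its band and load $mp/(\varepsilon p_k^{\max})\le m$ on its user.

All load vectors have coordinate sum at most $2m$. Prop. 3 gives a list with at most $Q+1+4m\le(1+\varepsilon)Q$ transmissions per band and no further loss of sum rate. Light users respect their budgets, and heavy users spend at most $(1+4\varepsilon)p_k^{\max}$. Divide all powers by $1+4\varepsilon$ and apply Cor. 1. The sum rate is at least $(1-\varepsilon)(1-2\varepsilon)(1-4\varepsilon)^2r^D$. ■

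### C. Sum Power Minimization with Shannon Rates

An exceptional transmission cannot be discarded here, as it may carry most of a demand. A user with a large demand can, however, tolerate a large loss of gain on one subcarrier.

We use Erdélyi's Remez inequality [16]. If a trigonometric polynomial of degree at most $d$ is bounded by $1$ in modulus outside a subset of $\mathbb T$ of measure at most $\sigma\le1/4$, then it is bounded by $e^{8\pi d\sigma}$ everywhere.

**Proposition 9.** *For the SPMPI with Shannon rates and $Q\ge15\varepsilon^{-2}\sqrt L$, an allocation on $\mathcal G_{N'}$ with rates at least $(1-2\varepsilon)r_k^{\min}$ and sum power at most $(1+\varepsilon)p^D$ can be computed in polynomial time.*

*Proof:* After rescaling the demands, assume $w_k=1$. Call a user light if $r_k^{\min}\le\varepsilon^2Q/4$, and heavy otherwise.

By Prop. 7, the bundles of light users can be reduced to at most $m=\varepsilon Q/4+1$ transmissions, with rate at least $(1-2\varepsilon)r_k^{\min}$. Round these users by Prop. 3, with power as the cost and band counts as the loads. Round the heavy users by Prop. 2. Apart from the exceptional transmissions, each band now has at most $Q+2+2m\le(1+\varepsilon)Q$ transmissions. Cor. 1 places them on unreserved subcarriers.

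Let $\sigma=2/(\varepsilon Q)\le1/4$. Since $26>8\pi$, the Remez inequality shows that
$$\{\theta\mid g_k(\theta)>e^{-26L\sigma}\max g_k\}$$
has measure greater than $\sigma$. This set consists of at most $L$ arcs. It therefore contains at least $\varepsilon N'\sigma-L\ge2B-L\ge B$ reserved subcarriers.

The at most $B$ exceptional transmissions can thus be placed greedily on distinct reserved subcarriers in their users' sets. At unchanged power, each loses a rate of at most
$$26L\sigma=\frac{52L}{\varepsilon Q}\le\frac{\varepsilon^3Q}{4}\le\varepsilon r_k^{\min},$$
because its user is heavy. No user has two exceptional transmissions, which completes the proof. ■

## V. Hardness at the Thresholds

Props. 10–12 prove Theorem 2. Throughout, $C_1$ is a large integer that depends on $C$. Real parameters can be rounded to polynomially many bits without closing the gaps below.

The first two reductions use the following result [17]. There is an $\alpha\in(0,1)$ such that, given a graph with $\nu$ vertices of degree at most $3$ and an integer $\tau\le\nu$, it is NP-hard to distinguish two cases:

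- **Yes:** there is a vertex cover of size at most $\tau$.
- **No:** every vertex cover has size at least $\tau+\alpha\nu$.

By taking disjoint copies, we may assume that $\nu$ is large compared to all constants. As in [8], a user will choose between one strong subcarrier and several weak ones.

Let $\gamma=\alpha/1000$ and $N=6\nu W$, with the following parameters.

| Rates | $W$ | $s_0$ | $r(s)$ |
|---|---|---|---|
| concave | $C_1\nu$ | $2$ | $\min\{3W,\ \min(s,1)+\gamma s\}$ |
| Shannon | $C_1\lceil\sqrt\nu\rceil$ | $\lceil e^{1/\gamma}\rceil$ | $\ln(1+s_0s)/\ln(1+s_0)$ |

The second function is a Shannon rate once $s_0$ is absorbed in the gains. In both cases,
$$r(1)\ge1,\qquad r(s)\le\min\{s_0s,\ 1+\gamma s\}.\tag{3}$$

Divide $[1/4,3/4)$ into $3\nu$ half-open *slots* of equal length, each with $W$ subcarriers. Give every edge one slot, owned by both endpoints. Add private slots so that every vertex $v$ owns three, and call their union $E_v$.

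For a union of arcs $E$, let $E^+$ be its $1/(300\nu)$-neighborhood. Put $\zeta=\gamma^2/s_0$ and $D=\lceil300\nu/\zeta\rceil$. Let $f_E$ be the convolution of the probability density $D\varphi_D$ with the indicator of the $1/(600\nu)$-neighborhood of $E$. By (2), this density has mass at most $\zeta$ beyond distance $1/(600\nu)$. Hence
$$0\le f_E\le1,\qquad f_E\ge1-\zeta\ \text{ on }E,\qquad f_E\le\zeta\ \text{ outside }E^+.$$

All gains in Sections V-A and V-B are squares of real trigonometric polynomials of degree at most $D$. They have $L=2D+1=O(\nu)$ taps, with a constant independent of $C_1$. For large $C_1$ we get $N\ge CL^2$ in the concave case and $N\ge CL^{3/2}$ in the Shannon case.

Each vertex is a user with rate function $r$. Call a transmission of $v$ *weak* if its gain is at most $10$ when it lies in $E_v^+$, and at most $10\gamma/s_0$ otherwise. By (3), its rate is then at most $1+10\gamma p$ or $10\gamma p$, respectively.

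Two adjacent vertices own five slots. On a grid of at most $1.01N$ points, the widened slots contain at most $5(1.01\cdot1.04W+1)\le5.5W$ subcarriers. If both users have only weak transmissions, of total power $\Pi$, then
$$\text{their joint rate}\le5.5W+10\gamma\Pi.\tag{4}$$

### A. Sum Power Minimization

**Proposition 10.** *Theorem 2 holds for the SPMPI, with concave rates and with Shannon rates.*

*Proof:* Add $M\nu$ filler users with rate function $r$, where $M$ is a large integer constant. All demands are $3W$. Let
$$a_0=\frac{M\nu+\tau}{2N},\qquad a=a_0+\frac{\alpha\nu}{8N},\qquad u(\theta)=\zeta\,T_{2\nu}\Big(\frac{\cos\pi\theta}{\cos\pi a}\Big).$$
Call $[-a,a]$ the *pool* and $[-a_0,a_0]$ its *core*. For large $\nu$, the pool is disjoint from the widened slots. The function $u$ has degree $\nu$, and $|u|\le\zeta$ outside the pool.

Fillers have gain $u^2$, and vertex $v$ has gain $(2f_{E_v}+u)^2$. The gain of $v$ is at least $1$ on $E_v$ and at least $u^2$ on the core. All its transmissions outside the pool are weak. Outside the pool, a filler obtains rate at most $10\gamma p$ from power $p$.

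On the core,
$$\frac{\cos\pi\theta}{\cos\pi a}\ge1+2(a^2-a_0^2)\ge1+x^2,\qquad x=\frac{\sqrt{M\alpha}}{12W}\le1 .$$
Since $T_{2\nu}(1+x^2)\ge\frac12(1+x+x^2)^{2\nu}\ge\frac12e^{2\nu x}$, the core gains are at least
$$\frac{\zeta^2}{4}\exp\Big(\frac{\nu\sqrt{M\alpha}}{3W}\Big).\tag{5}$$
In the concave case, $\nu/W=1/C_1$, so (5) exceeds $3(M+1)/\gamma$ for large $M$. In the Shannon case, $\nu/W\ge W/(4C_1^2)$, so (5) exceeds $(M+1)(1+s_0)^{3W}$ for a large $M$ independent of $\nu$. In both cases, one core subcarrier with power $W/(M+1)$ meets a demand.

In the Yes case, give one core subcarrier to each filler and each cover vertex. The core has at least $M\nu+\tau$ subcarriers, so this is possible. Every other vertex puts unit power on the $3W$ subcarriers of its slots. Thus $p^*\le4W\nu$.

In the No case, consider an $\varepsilon$-solution with $\varepsilon=\min\{0.01,\alpha/(8M+16)\}$. The pool contains at most $M\nu+\tau+\alpha\nu/2$ points of its grid. Suppose that $j$ fillers have no pool subcarrier. Then at most $\tau+\alpha\nu/2+j$ vertices have one. Let a maximal matching among the other vertices have $i$ edges. Its endpoints and the vertices with a pool subcarrier form a cover. Hence $j+2i\ge\alpha\nu/2$, and $i+j\ge\alpha\nu/4$.

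By (4), each matched pair needs power at least $0.4W/(10\gamma)=40W/\alpha$. Each of the $j$ fillers needs at least as much. The sum power is therefore at least $10W\nu$, and an $\varepsilon$-solution distinguishes the two cases.

The instance is feasible in both cases. Each gain has fewer than $L$ zeros, $N\ge K+L$, and one subcarrier of positive gain can meet a demand. ■

The symbol extension in the definition of an $\varepsilon$-solution is necessary. Take one of these instances, with $\ell$ subcarriers, and let $N$ be any multiple of $\ell$. Add $N-\ell$ users with unit demand and gain $\Gamma\sin^2(\pi\ell\theta)$, which has $\ell+1$ taps. They must occupy all of $\mathcal G_N\setminus\mathcal G_\ell$, and their power is negligible for large $\Gamma$. If $N'=N$ were required, hardness would thus persist with $N$ above any fixed power of $L$.

### B. Sum Rate Maximization with Concave Rates

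**Proposition 11.** *Theorem 2 holds for the SRMPI with concave rates.*

*Proof:* Let $E_0=[-1/\nu,1/\nu]$, which contains more than $\nu$ subcarriers. Vertex $v$ has budget $3W$ and gain $(f_{E_v}+\gamma^{-1/2}f_{E_0})^2$. This gain is at least $1-\gamma$ on $E_v$ and at least $(1-\gamma)/\gamma$ on $E_0$.

On $E_0^+$ the gain is at most $(1+\gamma)/\gamma$, so power $p$ yields rate at most $1+(1+\gamma)p$. Outside $E_0^+$ the gain is at most $1+\gamma$, and it is at most $\gamma^3$ outside $E_0^+\cup E_v^+$. Transmissions outside $E_0^+$ are therefore weak and have rate at most $(1+3\gamma)p$.

One more user makes the subcarriers in $E_0^+$ expensive. It has gain $g_0=f_{E_0^+}^2/\gamma$ and rate function $Z\min(s,1)$, where $Z=W/5$. Let $\mathcal A$ be the set of subcarriers with $g_0\ge1$, and give this user the budget $\sum_{\theta\in\mathcal A}1/g_0(\theta)$. On $\mathcal A$ it can reach the rate $V_0=Z|\mathcal A|$. Since $\mathcal A\subset(E_0^+)^+$, we have $V_0=O(W^2)=O(C_1W\nu)$.

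For $g>0$,
$$Z\min(gp,1)\le Zp+Z\max\{0,1-1/g\}.$$
Also, $g_0\ge1/(2\gamma)$ on $E_0^+$. Summing over subcarriers shows that this user obtains at most $V_0-j(1-2\gamma)Z$ if the vertices take $j$ subcarriers of $E_0^+$.

In the Yes case, each cover vertex spends its budget on one subcarrier of $E_0$, and the other vertices use their slots. The sum rate is at least
$$V_0-\tau Z+3(1-\gamma)W\nu.\tag{6}$$

In the No case, let the vertices take $j$ subcarriers of $E_0^+$. Let a maximal matching among the vertices that take none have $i$ edges. Then $j+2i\ge\tau+\alpha\nu$. By (4), each matched pair has rate at most $6W-2Z$. The vertices together obtain at most $3(1+3\gamma)W\nu+j-2iZ$. As $\gamma Z\ge1$ for large $\nu$, the sum rate is at most
$$V_0-(1-3\gamma)(\tau+\alpha\nu)Z+3(1+3\gamma)W\nu.\tag{7}$$

The difference between (6) and (7) is at least $(\alpha/5-14\gamma)W\nu\ge\alpha W\nu/10$. Both are $O(C_1W\nu)$, so the relative gap is a positive constant. ■

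### C. Sum Rate Maximization with Shannon Rates

**Proposition 12.** *Theorem 2 holds for the SRMPI with Shannon rates, even with all $w_k=1$.*

*Proof:* Consider three-dimensional matching on three sets of size $\nu$, where every element lies in at least one and at most a fixed number of triples. For some $\alpha>0$, it is NP-hard to distinguish instances with a perfect matching from those whose matchings have size at most $(1-\alpha)\nu$ [18]. We adapt a gadget from [12].

Each triple $(x,y,z)$ is a user with budget $2/3$. Each $y$ and each $z$ is a subcarrier with gain $3/2$ for the triples containing it. An element $x$ that lies in $d_x$ triples contributes $d_x-1$ subcarriers with gain $3$ for those triples. All other gains are zero. Let $\ell=O(\nu)$ be the number of subcarriers.

Let $s_n$ be the nonzero gain of subcarrier $n$, and put
$$\mu_n=\max_{p\ge0}\{\ln(1+s_np)-p\}>0 .$$
The unique maximizer is $1/3$ for $s_n=3/2$ and $2/3$ for $s_n=3$. A user holding a set $S$ has rate at most $2/3+\sum_{n\in S}\mu_n$. Equality is attainable exactly when $S=\{y,z\}$ or $S$ is a single subcarrier of $x$. Any other set falls short by a constant $\delta>0$. Indeed, there are finitely many patterns of positive gains, and a subcarrier of zero gain wastes its $\mu_n$.

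A perfect matching attains $R=2K/3+\sum_n\mu_n$. Conversely, each $x$ has a triple that holds no subcarrier of $x$. That triple either holds $\{y,z\}$ or falls short by $\delta$. In the No case the optimum is therefore at most $R-\delta\alpha\nu$.

Now let $N=C_1\ell$ and $L=2\ell$. If user $k$ has gain $g_{k,n}$ on subcarrier $n$ above, give it the channel
$$g_k(\theta)=\Big(\sum_{n=0}^{\ell-1}\sqrt{g_{k,n}}\;\varphi_\ell(\theta-n/\ell)\Big)^2 .$$
This has the prescribed values on $\mathcal G_\ell$. It is at most $3$ everywhere, because the shifted kernels sum to $1$.

Add one user with budget $N$ and gain $\Gamma\sin^2(\pi\ell\theta)$, which vanishes on $\mathcal G_\ell$. This user can free one unit of power by scaling its powers by $1-1/N$. If it holds fewer than $N$ subcarriers, this costs a rate of at most $1$. On a further subcarrier outside $\mathcal G_\ell$, the freed power yields at least $\ln(1+\Gamma\sin^2(\pi/C_1))$. The previous owner loses at most $\ln3$.

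For a large constant $\Gamma$, an optimal allocation therefore gives this user all of $\mathcal G_N\setminus\mathcal G_\ell$. Its rate $V_0\le N\ln(1+\Gamma)$ is computable by waterfilling. The optimum equals $V_0$ plus the optimum of the original instance. It is $O(\nu)$ for fixed $C_1$, so the gap $\delta\alpha\nu$ is a constant fraction of it. ■

## VI. Conclusion

For channels with $L$ taps, near-optimal resource allocation does not require many subcarriers per user. Pricing subcarriers, rounding over bands and relocating by a matching give a vanishing loss for any number of users. With Shannon rates, this holds for $N\gg L$ under power budgets and for $N\gg L^{3/2}$ under rate demands. With general concave rates it holds for $N\gg L^2$. Unless P = NP, no polynomial-time method achieves this under a weaker condition on $N$ and $L$.

The guarantee for rate demands, which was left open in [6], allows a small rate shortfall and a slightly longer symbol. The longer symbol cannot be avoided unless P = NP. The exponents of $L$ are sharp, but the constants and the dependence on $\varepsilon$ have not been optimized, and they are too large to give useful numbers for current system sizes. The exact decay of the loss above each threshold remains open.
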